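# Single World Systems And Their Hidden Variable Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential outcome calculus suffices for identification, but its rules concern distributions only. We ask when distributions that obey it can be explained by counterfactuals and hidden variables. For any acyclic directed mixed graph and any hidden variable DAG, we give a necessary and sufficient graphical condition for the DAG to generate every system of intervention distributions that obeys the calculus on the mixed graph. We do the same for single world counterfactual models and for structural equations with dependent errors. In each case there is a zero-one law. Either every system is reproduced exactly, or some systems lie at total variation distance arbitrarily close to one from everything the DAG generates.

## 1 Introduction

Causal diagrams with unmeasured confounding are usually drawn as acyclic directed mixed graphs (ADMGs). The standard justification is that the ADMG is the latent projection of a directed acyclic graph (DAG) with hidden variables. That DAG carries a non-parametric structural equation model with independent errors, or NPSEM-IE (Pearl, 2009), or the weaker FFRCISTG counterfactual model of Robins (1986). The hidden variables are then set aside, and the reasoning takes place on the mixed graph.

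Shpitser, Richardson and Robins (2020) show how far such reasoning goes. They derive identification theory from the three rules of the potential outcome calculus, or *po*-calculus (Malinsky et al., 2019), applied to single world intervention graphs (SWIGs; Richardson and Robins, 2013). They deliberately state Rule 3 as an equality of distributions, so that the calculus also applies when a missing edge means only that there is no effect at the population level. They also recall the usual view that hidden variables can stand in for dependent errors.

There are thus four increasingly strong things that a mixed graph may assert:

1. The intervention distributions obey the po-calculus.
2. In addition, counterfactuals exist and obey individual level exclusion restrictions.
3. In addition, the errors are independent unless linked by bidirected edges.
4. In addition, the dependence among errors comes from independent hidden causes.

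The ID algorithm is valid under all four. Bounds and model tests, however, depend on the whole set of distributions that a model allows. So it matters whether the later assertions restrict the results of experiments. This is the empirical side of the debate over counterfactuals (Dawid, 2000). Without exclusion restrictions, their existence costs nothing (Gill and Robins, 2001). With exclusion restrictions, it can be refuted (Bell, 1964; Fine, 1982; Robins et al., 2015).

Earlier work gives separating examples and treats special classes. Zhao (2025) orders several interpretations of an ADMG and shows that inclusions between them are strict for some graphs. Fritz (2012) finds distributions with the right independences but no hidden variable explanation, and classifies the networks with pairwise sources in which this happens. Chaves et al. (2017) study which patterns of communication reproduce non-signalling distributions, with a full analysis for three parties. Ansanelli et al. (2024) compare two hidden variable DAGs under experiments that record natural values. Evans (2023), Khanna et al. (2023) and Sachs et al. (2026) study inequality constraints on the observed distribution. In probability theory, finitely dependent processes need not be local functions of independent variables (Burton et al., 1993), although hierarchical constructions of them exist (Spinka, 2020).

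In this paper we solve the general representation problem. For each of the first three assertions, every ADMG and every hidden variable DAG, we determine whether the DAG generates all the systems allowed by the ADMG. The DAG need not project to the ADMG, and may have extra edges and extra hidden variables. One simple sampling scheme turns out to decide the matter. If the DAG cannot carry out this scheme, then no mechanism on the DAG works, even approximately.

Three consequences follow. We characterize the graphs on which the existence of counterfactuals has no experimental content. We characterize the hidden variable models whose intervention distributions are described exactly by the po-calculus. Finally, we show that replacing dependent errors by hidden variables requires a confounder whose reach equals the tree-depth of the bidirected graph. This can be a constant fraction of all variables, even if each error has only three neighbours.

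## 2 Single World Systems And Causal Models

Fix a finite set $V$ of observed variables with finite state spaces $\mathfrak X_i$. Let $\mathcal G$ be an ADMG on $V$ with parent sets $\mathrm{pa}_i$, and put $\mathrm{pa}(S)=\bigcup_{i\in S}\mathrm{pa}_i$. This set may intersect $S$.

The words *adjacent*, *connected*, *component* and *clique* always refer to bidirected edges. A set is connected if the bidirected graph it induces is connected. The components of $V$ are the *districts*. Two sets are *non-adjacent* if they are disjoint and no bidirected edge joins them.

Consider the experiment that sets every variable, and records its natural value just before it is set. A *system* is a kernel

$$k(v\mid x)=p(V(x)=v),\qquad v,x\in\mathfrak X_V .$$

We write $k_S$ for its margin on $S$. Consistency, in the distributional form of Richardson and Robins (2023, Lemma 3), determines every other intervention distribution:

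$$p(V(a)=v)=k(v\mid a,v_{V\setminus A}),\qquad A\subseteq V. \tag{1}$$

The *do-distributions* are the margins $p(V_{V\setminus A}(a))$, which omit the natural values of the treatments.

### 2.1 Three Readings Of A Mixed Graph

The *population model* $\mathcal P(\mathcal G)$ is the set of systems such that:

- **(S1)** $k_S(\cdot\mid x)$ depends on $x$ only through $x_{\mathrm{pa}(S)}$;
- **(S2)** $k_{S\cup T}=k_S\,k_T$ whenever $S$ and $T$ are non-adjacent.

**Proposition 1.** *The distributions (1) obey the three rules of the po-calculus for $\mathcal G$ if and only if $k\in\mathcal P(\mathcal G)$.*

*Proof.* In the SWIG with every vertex split, (S1) follows from Rule 3 and (S2) from Rule 1.

Conversely, let $W$ be an ancestral set of random vertices of $\mathcal G(a)$, so that $\mathrm{pa}(W)\setminus A\subseteq W$. Sum (1) over the vertices outside $W$ in reverse topological order. Each vertex summed is either in $A$ or is not a parent of any remaining vertex. So (S1) and (S2) give

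$$p(V_W(a)=v_W)=\prod_{C}k_C(v_C\mid a,v_{W\setminus A}), \tag{2}$$

where $C$ ranges over the components of $W$.

By Richardson (2003, Theorem 1), m-separation is equivalent to separation in the augmented graph of the relevant ancestral set. Each district together with its parents is complete in that graph, so (2) gives Rule 1. Rule 2 follows from Rule 1 and (1). Under the condition of Rule 3, the interventions being removed are not parents of the ancestral set of the outcomes, so removing them leaves (2) unchanged. $\square$

Now let $R_i$ denote a random function from $\mathfrak X_{\mathrm{pa}_i}$ to $\mathfrak X_i$, that is, a table of one-step-ahead counterfactuals. Jointly distributed tables *generate* $k$ if $(R_i(x_{\mathrm{pa}_i}))_{i\in V}$ has law $k(\cdot\mid x)$ for every $x$.

The *FFRCISTG model* $\mathcal F(\mathcal G)$ consists of the systems that are generated by tables and satisfy (S2). The *dependent errors model* $\mathcal E(\mathcal G)$ consists of those generated by tables for which $R_S$ and $R_T$ are independent whenever $S$ and $T$ are non-adjacent. Both readings of an ADMG are discussed by Zhao (2025). Clearly

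$$\mathcal E(\mathcal G)\subseteq\mathcal F(\mathcal G)\subseteq\mathcal P(\mathcal G).$$

### 2.2 Hidden Variable Models

Let $\mathcal D$ be a DAG on $V$ and some hidden vertices. A vertex *reaches* $i\in V$ if it has a directed path to $i$, of positive length, whose intermediate vertices are all hidden. Let $\Pi_i$ be the set of observed vertices that reach $i$. Let $\mathcal K$ consist of the singletons and the non-empty subsets of $V$ whose members are all reached by one hidden vertex. These data form the mDAG of Evans (2016).

Let $\mathcal H(\mathcal D)$ be the set of systems generated by NPSEM-IEs on $\mathcal D$, with no restriction on the hidden state spaces. Substituting out the hidden variables shows that each such system has the form

$$V_i(x)=F_i\big(x_{\Pi_i},\,(\lambda_\sigma)_{\sigma\in\mathcal K,\ \sigma\ni i}\big), \tag{3}$$

where the *sources* $\lambda_\sigma$ are independent.

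Conversely, every system of the form (3) lies in $\mathcal H(\mathcal D)$. Put $\lambda_\sigma$ in the error of a hidden vertex reaching $\sigma$, or in the error of $V_i$ if $\sigma=\{i\}$. Then let each hidden vertex store its error and the values of its parents.

An FFRCISTG on $\mathcal D$ with finite state spaces also generates a member of $\mathcal H(\mathcal D)$. Its system is given by the extended g-formula, which involves only the marginal laws of the one-step-ahead counterfactuals. Our results therefore hold under either counterfactual model on $\mathcal D$.

If $\mathcal G$ is the latent projection of $\mathcal D$, then $\Pi_i=\mathrm{pa}_i$ and every member of $\mathcal K$ is a clique. Non-adjacent sets then use disjoint sources, so $\mathcal H(\mathcal D)\subseteq\mathcal E(\mathcal G)$. In the next section no relation between the two graphs is assumed.

## 3 Elimination Forests And The Representation Theorem

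An *elimination tree* for a connected set $C$ is built recursively. Choose a non-empty *block* $W\subseteq C$, and place beneath it an elimination tree for each component of $C\setminus W$. An *elimination forest* of $\mathcal G$ has one such tree for each district.

Every vertex $w$ lies in exactly one block $W_w$. Let $C_w$ be the connected set from which that block was chosen, and let $U_w$ be the union of $W_w$ and all the blocks above it. Consider the following conditions, each required for every $w\in V$:

$$\begin{aligned}
&(\mathrm H) && U_w\in\mathcal K,\\
&(\mathrm P) && \mathrm{pa}(C_w)\subseteq\Pi_w,\\
&(\mathrm F) && \mathrm{pa}_w\cup\mathrm{pa}(C_w\setminus W_w)\subseteq\Pi_w,\\
&(\mathrm E) && \mathrm{pa}_w\subseteq\Pi_w .
\end{aligned}$$

In words, (H) says that each branch of the forest has a common hidden cause in $\mathcal D$. The other conditions say which interventions each variable must be allowed to respond to at the individual level.

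Let $\Delta(k,q)$ be the total variation distance between $k(\cdot\mid x)$ and $q(\cdot\mid x)$, averaged over uniform $x$. It lies in $[0,1]$, and it is the distance between the data laws in a fully randomized experiment.

**Theorem 1.** *Let $\mathcal G$ be an ADMG and $\mathcal D$ a hidden variable DAG with the same observed vertices. Let $\mathcal M$ be $\mathcal P$, $\mathcal F$ or $\mathcal E$, and let $(\mathrm M)$ be the corresponding condition $(\mathrm P)$, $(\mathrm F)$ or $(\mathrm E)$.*

*(i) If some elimination forest of $\mathcal G$ satisfies $(\mathrm H)$ and $(\mathrm M)$, then $\mathcal M(\mathcal G)\subseteq\mathcal H(\mathcal D)$ for all finite state spaces.*

*(ii) Otherwise, for every $\varepsilon>0$ there are finite state spaces and a strictly positive $k\in\mathcal M(\mathcal G)$ such that*

$$\Delta(k,q)\ge 1-\varepsilon\quad\text{for all }q\in\mathcal H(\mathcal D).$$

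**Example 1.** Let $\mathcal G$ be $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$. Listing the forests shows that $\mathcal D$ generates every system if and only if $\mathcal K$ contains both $\{1,2\}$ and $\{2,3,4\}$, or both $\{1,2,3\}$ and $\{3,4\}$. Confounders for all six pairs, together with confounders for $\{1,2,4\}$ and $\{1,3,4\}$, do not suffice even approximately.

Part (ii) is the main content of the theorem, and is proved in the Appendix. Part (i) is a sequential sampling argument in the tradition of Vorob'ev (1962).

*Proof of (i).* Give each block an independent random seed. Place the seed of $W_w$ in the source $\lambda_{U_w}$, which exists by (H). Each vertex $w$ then has access to the seeds of all blocks inside $C_w$.

Fix $k\in\mathcal M(\mathcal G)$ and work upwards from the leaves. Suppose $W$ is the block chosen from $C$, and put $B=C\setminus W$. Conditional laws on null events are chosen arbitrarily.

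For $\mathcal P$ and $\mathcal F$, we construct $\tilde V_C(x)$ with law $k_C(\cdot\mid x)$, as a function of $x_{\mathrm{pa}(C)}$ and the seeds inside $C$. This has already been done for each component of $B$. The components use disjoint seeds, so $\tilde V_B(x)$ has law $k_B(\cdot\mid x)$ by (S2).

For $\mathcal P$, use the seed of $W$ to draw $\tilde V_W(x)$ from the conditional law of $V_W(x)$ given $V_B(x)=\tilde V_B(x)$. By (S1) this involves only $x_{\mathrm{pa}(C)}$. By (P), each $w\in W$ can carry out the whole computation.

For $\mathcal F$, let the tables $R$ generate $k$. Use the seed to draw tables for $W$ from the conditional law of $R_W$ given $R_B(x)=\tilde V_B(x)$. This involves only $x_{\mathrm{pa}(B)}$. Let $\tilde V_w(x)$ be the value of the drawn table for $w$ at $x_{\mathrm{pa}_w}$. Then $\tilde V_C(x)$ has the right law, and by (F) each $w\in W$ can compute its own value.

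For $\mathcal E$, construct the tables themselves. The tables of distinct components of $B$ are independent, so those already constructed have the law of $R_B$. Draw $R_W$ from its conditional law given $R_B$. This does not involve $x$, and by (E) each $w$ can evaluate its own table.

In each case the result has the form (3). Distinct districts use disjoint seeds, so the system generated is $k$. Only finitely many finite distributions are sampled, so the seeds can be taken finite-valued. $\square$

## 4 Consequences For Counterfactual And Hidden Variable Models

Theorem 1(ii) uses large state spaces and natural values. In the first two special cases below, neither is needed to show that representation fails. We use the following fact.

**Lemma 1.** *If all variables are binary, the do-distributions determine the system.*

*Proof.* By (1), $p(V_S(x_{V\setminus S})=x_S)=k_S(x_S\mid x)$. For fixed $x$, these numbers determine $k(\cdot\mid x)$ by inclusion–exclusion over $S$. $\square$

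### 4.1 When Counterfactuals Come For Free

Richardson and Robins (2013, Section 7) allow some missing edges to be read at the individual level and others only at the population level. Accordingly, let $\Pi_i\supseteq\mathrm{pa}_i$ be the parent sets of a DAG on $V$ that lists the individual level direct causes.

**Corollary 1.** *Every system in $\mathcal P(\mathcal G)$, on all finite state spaces, is generated by jointly distributed counterfactuals $V_i(x_{\Pi_i})$ if and only if*

$$\text{every connected set }C\text{ contains a vertex }w\text{ with }\mathrm{pa}(C)\subseteq\Pi_w. \tag{4}$$

*If (4) fails, there is a binary system whose do-distributions already have no such representation.*

*Proof.* Let $\mathcal D$ have parent sets $\Pi_i$ and one hidden parent of all of $V$. Then (H) is automatic. Condition (4) lets us choose singleton blocks satisfying (P), so Theorem 1(i) applies.

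Suppose (4) fails at $C$. We use a parity system in the style of Popescu and Rohrlich (1994). Let the variables outside $C$ be constant, and let $V_C(x)$ be uniform subject to

$$\sum_{i\in C}V_i(x)=\prod_{j\in\mathrm{pa}(C)}x_j \pmod 2. \tag{5}$$

Every proper subset of $C$ has a uniform margin. Since $C$ is connected, (S1) and (S2) hold.

If the counterfactuals existed, we could sum (5) over $x_{\mathrm{pa}(C)}$ with the other arguments fixed. The left side would give $0$, since each $V_i$ ignores some coordinate in $\mathrm{pa}(C)$. The right side would give $1$. Lemma 1 completes the proof. $\square$

In particular, $\mathcal P(\mathcal G)=\mathcal F(\mathcal G)$ exactly when every connected set has a member that is a child of all the parents of the set. On these graphs, and only these, no experiment can separate the two readings of Rule 3.

### 4.2 When The Latent Projection Loses Nothing

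Now let $\mathcal G$ be the latent projection of $\mathcal D$, and consider three conditions.

- **(a)** The bidirected graph has no induced path or cycle on four vertices, and every clique belongs to $\mathcal K$.
- **(b)** If $i\leftrightarrow j\leftrightarrow l$ with $i$ and $l$ distinct and not adjacent, then $\mathrm{pa}_i\subseteq\mathrm{pa}_j$.
- **(c)** If $i\leftrightarrow j$, then one of $\mathrm{pa}_i$ and $\mathrm{pa}_j$ contains the other.

**Corollary 2.** *With equality understood for all finite state spaces:*

1. *$\mathcal H(\mathcal D)=\mathcal E(\mathcal G)$ if and only if (a) holds;*
2. *$\mathcal H(\mathcal D)=\mathcal F(\mathcal G)$ if and only if (a) and (b) hold;*
3. *$\mathcal H(\mathcal D)=\mathcal P(\mathcal G)$ if and only if (a), (b) and (c) hold.*

*Whenever an equality fails, the two models already have different sets of do-distributions for binary variables.*

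The proof is in the Appendix. In words, the po-calculus captures everything that a hidden variable model says about interventions exactly when (a)–(c) hold. Sharp bounds on any single world quantity, from any collection of experiments, are then obtained by optimizing over $k$ subject to (S1), (S2) and the data. No response types or hidden states need to be enumerated.

The front-door graph satisfies all three conditions. The instrumental variable graph fails only (c). The next graph fails only (b).

**Example 2.** Take $A\to Y_1$ and $A\leftrightarrow Y_2\leftrightarrow Y_1$, which is Figure 3(a) of Shpitser et al. (2020). Suppose we observe that $A$ and $Y_1$ are independent fair bits and that $Y_2=A\oplus Y_1$. Every DAG with this projection can generate these data.

Let $\psi$ be the probability that $Y_1=Y_2$ in a trial that assigns $A$ by a fair coin. Put $d_a=p(Y_1(0)\ne Y_1(1)\mid A=a)$. Consistency gives

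$$\psi=(2-d_0+d_1)/4.$$

An NPSEM-IE has $d_0=d_1$, so $\psi=1/2$ throughout $\mathcal H(\mathcal D)$. The SWIG of the latent projection requires only that each $Y_1(a)$ be independent of $A$. This leaves $d_0$ and $d_1$ free, so $\psi$ ranges over $[1/4,3/4]$ in $\mathcal F(\mathcal G)$.

Often only a few variables need to be intervened on to see such differences.

**Corollary 3.** *Let $A$ be the set of vertices with a child in their own district. Each equality in Corollary 2 holds if and only if, for all finite state spaces, the two models give the same families $\{p(V(a)):a\in\mathfrak X_A\}$. If $A$ is empty, observational data suffice.*

*Proof.* Only sufficiency needs proof. If an equality fails, Theorem 1 gives a strictly positive system $k$ in the larger model but outside $\mathcal H(\mathcal D)$. Fix a topological order. As in Tian and Pearl (2002), applying (2) to its initial segments gives, for each district $C$,

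$$k_C(v_C\mid a,v_{V\setminus A})=\prod_{i\in C}p\big(V_i(a)=v_i\mid V_{<i}(a)=v_{<i}\big).$$

Since $\mathrm{pa}(C)\setminus A$ is disjoint from $C$, this determines all of $k_C$. Hence $k$ is the only member of $\mathcal P(\mathcal G)$ with these distributions $p(V(a))$. $\square$

### 4.3 Replacing Dependent Errors By Hidden Variables

A single bidirected edge can be replaced by a hidden parent of its endpoints. For larger graphs we can now say exactly what is needed.

The *tree-depth* of the bidirected graph is the minimum of $\max_w|U_w|$ over elimination forests (Nešetřil and Ossona de Mendez, 2012). The usual definition has singleton blocks. It gives the same value, since a block can be removed one vertex at a time.

**Corollary 4.** *Let the bidirected graph of $\mathcal G$ have tree-depth $t\ge2$.*

*(i) There is a DAG that generates all of $\mathcal E(\mathcal G)$, and in which each hidden variable reaches at most $t$ observed variables.*

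*(ii) For every $\varepsilon>0$, some system in $\mathcal E(\mathcal G)$ is at distance at least $1-\varepsilon$ from every NPSEM-IE, on any DAG, in which each hidden variable reaches fewer than $t$ observed variables.*

*Proof.* For (i), keep the directed edges of $\mathcal G$ and add a hidden parent for each set $U_w$ in an optimal forest.

For (ii), let $\mathcal D$ have the directed edges of $\mathcal G$ and a hidden parent for every set of size $t-1$. No forest satisfies (H). In this case the proof of Theorem 1(ii) gives a system $k$ that does not depend on $x$. If $q$ comes from any DAG as in (ii), then for each fixed $x$ the constant kernel $q(\cdot\mid x)$ lies in $\mathcal H(\mathcal D)$. The distance bound therefore holds at every $x$. $\square$

For a bidirected path on $n$ vertices, $t=\lceil\log_2(n+1)\rceil$. Tree-depth exceeds tree-width, so $t$ is linear in $n$ for expander graphs of degree three (Grohe and Marx, 2009). Thus sparse dependence among errors may have no explanation, even an approximate one, without a confounder of a constant fraction of the variables.

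## 5 Conclusion

Population, counterfactual and hidden variable readings of a mixed graph support the same identification formulas. Elimination forests determine when a hidden variable model can also reproduce everything that the weaker readings allow, and when it cannot, the failure is as large as possible.

Two related questions are not settled here. One is the comparison from observational data alone when a district contains directed edges. The other is the analogue of Theorem 1, for an arbitrary $\mathcal D$, when the state spaces are fixed or natural values are not recorded.

## 6 Appendix

The proof of Theorem 1(ii) recovers an elimination forest from the top down. We encode a random label in the parity of the outputs of a connected set. Any mechanism that reproduces this parity must contain a vertex able to compute the label. Sources unavailable to that vertex can then be frozen, which gives a smaller instance of the same problem.

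Three ingredients are borrowed: parity correlations (Barrett and Pironio, 2005), secret sharing by a random line (Shamir, 1979), and an inequality from multiparty communication complexity (Babai et al., 1992).

### 6.1 Preliminaries

Let $\Omega$ be a product of at most $d$ probability spaces. Given a *base point* $\omega'$ and a set $T$ of coordinates, let $\omega^T$ agree with $\omega$ on $T$ and with $\omega'$ elsewhere.

**Lemma 2.** *For every event $E$ there is a base point such that*

$$E'=\{\omega:\omega^T\in E\text{ for all }T\}$$

*has probability at least $P(E)^{2^d}$.*

We call $E'$ a *refinement* of $E$. Note that $E'\subseteq E$.

*Proof.* Let $\omega$ and $\omega'$ be independent. For $g\ge0$, let $\tilde g$ be $g$ with coordinate $s$ replaced by an independent copy. Then

$$\mathbb E[g\tilde g]=\mathbb E[(\mathbb E_s g)^2]\ge(\mathbb Eg)^2.$$

Start from $g=1_E$ and apply this to each coordinate in turn. We obtain $\mathbb E\prod_T1_E(\omega^T)\ge P(E)^{2^d}$. Now fix a value of $\omega'$ for which the conditional expectation is at least the average. $\square$

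It is convenient to separate assigned values from natural values. A *box* on $C\subseteq V$ is a kernel $k(o\mid x)$, with a finite input set for each $j\in V$ and a finite output set for each $i\in C$. The definitions of $\mathcal P$, $\mathcal F$ and $\mathcal E$ apply to boxes, with $S$ and $T$ ranging over subsets of $C$.

With $\pi$ the uniform law on inputs, define the *overlap*

$$\mathrm{ov}(k,q)=\sum_{x,o}\pi(x)\min\{k(o\mid x),q(o\mid x)\}=1-\Delta(k,q).$$

For $U\subseteq V$, let $\mathcal N(C,U)$ be the set of boxes on $C$ of the form (3) that use only sources $\lambda_\sigma$ with $\sigma\supseteq U$.

We use two elementary facts. Discarding part of the output cannot decrease the overlap. Also, suppose each input has two components and $k$ ignores the second. Then $\mathrm{ov}(k,q)$ is an average of overlaps with boxes obtained from $q$ by freezing the second components. Freezing preserves membership of $\mathcal N(C,U)$.

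### 6.2 The Inductive Construction

In this subsection $\mathcal M$ is $\mathcal P$ or $\mathcal F$, and we assume $\mathrm{pa}_i\subseteq\Pi_i$ for all $i$.

Let $C$ be connected. A non-empty $W\subseteq C$ is *admissible* if every $w\in W$ satisfies

- $\mathrm{pa}(C)\subseteq\Pi_w$, in case $\mathcal P$;
- $\mathrm{pa}(C\setminus W)\subseteq\Pi_w$, in case $\mathcal F$.

Call $(C,U)$ *solvable* if there is an admissible $W$ such that $U\cup W\in\mathcal K$ and $(C',U\cup W)$ is solvable for every component $C'$ of $C\setminus W$. A forest satisfying (H) and (M) exists exactly when $(C,\emptyset)$ is solvable for every district $C$.

**Proposition 2.** *If $(C,U)$ is not solvable, then for every $\varepsilon\in(0,1)$ there is a box $k\in\mathcal M$ on $C$ with $\mathrm{ov}(k,q)\le\varepsilon$ for all $q\in\mathcal N(C,U)$.*

*Proof.* We use induction on $|C|$. Put $d=|V|+|\mathcal K|$ and

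$$\alpha_0=\varepsilon/2,\qquad \alpha_{s+1}=2^{-d-1}\alpha_s^{2^d},\qquad \eta=\alpha_{|C|+1}.$$

Choose a prime $N>1/\eta$ and a positive number $\delta<\varepsilon\eta/2$.

**Step 1: one obstruction for each possible top vertex.** In case $\mathcal P$, call $v\in C$ a *candidate* if $\mathrm{pa}(C)\subseteq\Pi_v$, and put $W(v)=\{v\}$.

In case $\mathcal F$, every $v\in C$ is a candidate. Start a list with $w_0=v$. As long as some unlisted vertex of $C$ has a parent outside $\Pi_w$ for some listed $w$, append that vertex. This gives $W(v)=\{w_0,\dots,w_r\}$, where for each $l\ge1$ there are $m<l$ and

$$j_l\in\mathrm{pa}_{w_l}\setminus\Pi_{w_m}. \tag{6}$$

In both cases $W(v)$ is admissible. We claim there is a box $k^v\in\mathcal M$ on $C$ with

$$\mathrm{ov}(k^v,q')\le\delta\quad\text{for all }q'\in\mathcal N(C,U\cup W(v)). \tag{7}$$

If $U\cup W(v)\notin\mathcal K$, these boxes $q'$ have no sources and are deterministic. We then let one output be uniform on at least $1/\delta$ values and keep the others constant.

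Otherwise, some component $C'$ of $C\setminus W(v)$ has $(C',U\cup W(v))$ unsolvable. We take the box on $C'$ given by induction and extend it by constant outputs. This second case cannot occur when $|C|=1$.

**Step 2: the box $k$.** The input at $j$ is $x_j=(t_j,(x_j^v)_v)$. Here $t_j$ lies in the field $\mathbb F_N$, and $x^v$ is an input for $k^v$. Independently for each candidate $v$, generate outputs $X^v\sim k^v(\cdot\mid x^v)$. Vertex $i$ reports every $X_i^v$.

We next define a label $Z$. In case $\mathcal P$, put

$$Z=\big(t_{\mathrm{pa}(C)},(X^v)_v\big).$$

In case $\mathcal F$, let $X^v$ be generated by tables $R^v$. For each $v$ separately, put $Y_r=R^v$. For $l=r,\dots,1$, encode $Y_l$ injectively as a vector over $\mathbb F_N$, and draw an independent uniform vector $\rho_l$ of the same length. Put $Y_{l-1}=(Y_l,\rho_l)$, and let vertex $w_l$ also report

$$L_l=t_{j_l}Y_l+\rho_l. \tag{8}$$

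Let $Z$ be the list of the variables $Y_0$, one for each $v$.

In both cases let $\mathcal Z$ be the finite range of $Z$, and let $e_z$ be the standard basis vectors of $\mathbb F_2^{\mathcal Z}$. Each $i\in C$ also reports a *share* $S_i\in\mathbb F_2^{\mathcal Z}$. Given everything else, the shares are uniform subject to

$$\sum_{i\in C}S_i=e_Z. \tag{9}$$

We check that $k\in\mathcal M$. Fix $x$. The shares of any proper subset of $C$ are uniform and independent of all the variables constructed before them. In case $\mathcal F$, the vector $L_l$ is uniform given $Y_l$, and $Y_l$ determines $R^v$ and $L_{l+1},\dots,L_r$. Hence all the vectors (8) are jointly uniform and independent of the $X^v$.

The margin of $k$ on a proper subset of $C$ is therefore a product of margins of the $k^v$ and independent uniform laws. Two non-empty non-adjacent sets cannot cover the connected set $C$, so (S2) holds.

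In case $\mathcal P$, the same description gives (S1) for proper subsets. For $C$ itself, (S1) holds because the construction uses only $x_{\mathrm{pa}(C)}$. In case $\mathcal F$, the label and the shares are drawn without reference to $x$. The report of $i$ is then a random function of $x_{\mathrm{pa}_i}$, by (6). So $k$ is generated by tables.

**Step 3: some vertex knows the label.** Suppose that $q\in\mathcal N(C,U)$ has $\mathrm{ov}(k,q)>\varepsilon$. Let $\omega$ consist of uniform inputs and the sources of $q$. It has at most $d$ independent coordinates. Vertex $i$ *sees* the coordinates $x_j$ with $j\in\Pi_i$, and $\lambda_\sigma$ with $i\in\sigma$.

From now on, all reports are those produced by $q$, regarded as functions of $\omega$. Let $O$ be the full output, and put

$$E_0=\{\omega:\ k(O\mid x)\ge(\varepsilon/2)\,q(O\mid x)>0\}.$$

The pairs $(x,o)$ excluded here contribute at most $\varepsilon/2$ to the overlap. Hence $P(E_0)\ge\alpha_0$. Also, for all $x$ and $o$,

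$$P(E_0,\ \text{input }x,\ \text{output }o)\le(2/\varepsilon)\,\pi(x)\,k(o\mid x). \tag{10}$$

On $E_0$ the output lies in the support of $k(\cdot\mid x)$. So (9) defines a unique label $Z(\omega)$, and all the relations of Step 2 between label, inputs and reports hold there.

Say that $i$ *knows* a function on an event $E$ if the function agrees at any two points of $E$ that agree on the coordinates seen by $i$. This property passes to subsets of $E$.

Take a refinement $E_0'$ of $E_0$ and a point $\omega\in E_0'$. Let $T$ be a minimal set of coordinates with $Z(\omega^T)=Z(\omega)$. By (9),

$$\sum_{T'\subseteq T}e_{Z(\omega^{T'})}=\sum_{i\in C}\ \sum_{T'\subseteq T}S_i(\omega^{T'}).$$

By minimality, $e_{Z(\omega)}$ occurs exactly once on the left, so the left side is non-zero. If $i$ fails to see some coordinate of $T$, its inner sum cancels in pairs. Hence some vertex of $C$ sees all of $T$.

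There are at most $2^d$ sets $T$. So for one set $T$, seen by a vertex $v$, the event

$$E_1=\{\omega\in E_0':Z(\omega^T)=Z(\omega)\}$$

has probability at least $\alpha_1$. The vertex $v$ knows $Z$ on $E_1$.

This $v$ is a candidate. Only case $\mathcal P$ needs an argument. If some $j\in\mathrm{pa}(C)$ were outside $\Pi_v$, then on $E_1$ the value $t_j$ would be determined by the coordinates other than $x_j$. This would give $P(E_1)\le1/N<\eta\le\alpha_1$.

**Step 4: the whole block knows the obstruction.** Put $W=W(v)$. Let $Y=X^v$ in case $\mathcal P$, and $Y=R^v$ in case $\mathcal F$. On $E_0$, the value $Y$ is a function of $Z$, and $X^v$ is a function of $Y$ and $x$. We find an event $E\subseteq E_0$, of probability at least $\alpha_{|C|}$, on which every member of $W$ knows $Y$.

In case $\mathcal P$, take $E=E_1$.

In case $\mathcal F$, let $1\le l\le r$. Suppose that $P(E_l)\ge\alpha_l$ and that $w_m$ knows $Y_m$ on $E_l$ for each $m<l$. This is true for $l=1$. Take $m$ and $j=j_l$ as in (6). Refine $E_l$, and let $t_j'$ be the value of $t_j$ at the base point. Let $E_{l+1}$ be the part of the refinement where $t_j\ne t_j'$. Since $1/N<\alpha_{l+1}$,

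$$P(E_{l+1})\ge\alpha_l^{2^d}-1/N\ge\alpha_{l+1}.$$

For $\omega\in E_{l+1}$, let $\tilde\omega$ be $\omega$ with $x_j$ reset to its base value. Both points lie in $E_l$. The vertex $w_m$ does not see $x_j$, and $Y_m$ determines $(Y_l,\rho_l)$. So this pair is the same at both points, and (8) gives

$$Y_l(\omega)=\frac{L_l(\omega)-L_l(\tilde\omega)}{t_j-t_j'}.$$

The right side depends only on coordinates seen by $w_l$. Thus $w_l$ knows $Y_l$ on $E_{l+1}$.

Every $Y_l$ determines $R^v$, and $r+1\le|C|$. So $E=E_{r+1}$ has the required properties.

**Step 5: freezing the other sources.** Take a refinement $E'$ of $E$, so that $P(E')\ge\eta$. Let $T$ now consist of all the inputs and all the sources $\lambda_\sigma$ with $\sigma\supseteq U\cup W$.

For $\omega\in E'$, pass from $\omega$ to $\omega^T$ by resetting one coordinate at a time. Every point along the way lies in $E$. Each coordinate reset is a source unseen by some member of $W$, and that member knows $Y$ on $E$. So $Y$ never changes. The inputs do not change either, and therefore

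$$X^v(\omega^T)=X^v(\omega)\quad\text{on }E'.$$

The reports $X_i^v(\omega^T)$, defined for all $\omega$, give a box $q'\in\mathcal N(C,U\cup W)$. Combining the last display with (10),

$$P(E',\ \text{input }x,\ X^v=y)\le\pi(x)\min\big\{(2/\varepsilon)\,k^v(y\mid x^v),\ q'(y\mid x)\big\}.$$

Sum over $x$ and $y$, and apply (7) with the input components other than $x^v$ frozen. This gives $P(E')\le2\delta/\varepsilon<\eta$, a contradiction. $\square$

### 6.3 Completeness Proofs

*Proof of Theorem 1(ii).* We may assume $\varepsilon<1$. We first find a box in $\mathcal M$ on $V$ whose overlap with every member of $\mathcal N(V,\emptyset)$ is at most $\varepsilon/2$.

Suppose some $j\in\mathrm{pa}_i$ lies outside $\Pi_i$. Let output $i$ copy input $j$, which takes $N\ge2/\varepsilon$ values, and keep the other outputs constant. This box is in all three models, and its overlaps are at most $1/N$.

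Otherwise (E) holds. For $\mathcal P$ and $\mathcal F$, some district $C$ has $(C,\emptyset)$ unsolvable. Apply Proposition 2 and extend by constants. For $\mathcal E$, no forest satisfies (H). Apply case $\mathcal P$ to $\mathcal G$ with its directed edges deleted. The resulting box ignores its inputs and satisfies (S2), so it lies in $\mathcal E(\mathcal G)$, with tables that are constant functions.

To obtain a system, let $\mathfrak X_i$ be the product of the input and output sets of $i$. The system reads only the input components of $x$. The natural value of $V_i$ is a fixed input symbol paired with the output. By (3) and the two facts in Section 6.1, the overlap bound holds against all of $\mathcal H(\mathcal D)$.

Finally, independently for each $i$ and with probability $\varepsilon/(2|V|)$, replace the natural value of $V_i$ by a uniform draw that does not depend on $x$. This preserves each of the three models and makes the system strictly positive. It changes $\Delta$ by at most $\varepsilon/2$. $\square$

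*Proof of Corollary 2.* Under (a), every connected set $C$ has a vertex adjacent to all its other members (Wolk, 1965). Indeed, take $w$ of maximum degree in $C$. If $w$ is not such a vertex, there is an induced path $w\leftrightarrow u\leftrightarrow z$. By maximality, $w$ has a neighbour $y\ne u$ that is not adjacent to $u$. Then $y,w,u,z$ induce a path or a cycle.

Choose as each block the set $W$ of all such vertices of $C$. Every $U_w$ is then a clique, so (H) holds. Condition (E) is automatic. Each $u\in C\setminus W$ has a non-neighbour $z\ne u$ in $C$, and $u\leftrightarrow w\leftrightarrow z$ for all $w\in W$. So (b) gives (F). If (c) also holds, the parent sets within $W$ form a chain. Choosing instead, at each stage, a single member of $W$ with the largest parent set gives (H) and (P). Sufficiency now follows from Theorem 1(i).

For necessity, Lemma 1 shows that it is enough to give binary systems outside $\mathcal H(\mathcal D)$. Variables not mentioned are constant. The first two are variants of known examples (Fritz, 2012; Steudel and Ay, 2015), and the third is of the bilocal type (Branciard et al., 2010).

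*A clique is not in $\mathcal K$.* Let all its members equal one fair bit. This system is in $\mathcal E(\mathcal G)$. In (3), each source is unseen by some member, so resampling any one source almost surely leaves the common bit unchanged. The bit would therefore be constant.

*Vertices $1,2,3,4$, in this order, induce a path or a cycle.* Let $V_1,V_2,V_4$ be independent fair bits and put $V_3=V_2\oplus V_1V_4$. Then $V_1$ is independent of $(V_3,V_4)$, and $(V_1,V_2)$ is independent of $V_4$. So the system is in $\mathcal E(\mathcal G)$.

In (3), fix $x$ and group the sources as $\lambda_{12},\lambda_{23},\lambda_{34},\lambda_{41}$. Almost surely, $Z=V_2\oplus V_3=V_1V_4$ depends on neither $\lambda_{41}$ nor $\lambda_{23}$. Fixing typical values of these two sources gives

$$Z=g(\lambda_{12})\oplus h(\lambda_{34})=g'(\lambda_{12})\,h'(\lambda_{34})$$

almost surely. The second form makes $\{Z=1\}$ a rectangle, so $g$ or $h$ is almost surely constant. Hence $Z$ is independent of $V_1$ or of $V_4$. But $Z=1$ has positive probability and forces both of these fair bits to equal $1$.

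*Condition (b) fails.* Let $i\leftrightarrow j\leftrightarrow l$ be induced, with $s\in\mathrm{pa}_i\setminus\mathrm{pa}_j$. Let $V_j$ and $V_l$ be independent fair bits, and put $V_i(x)=V_j\oplus x_sV_l$. For each $x$, the bit $V_i(x)$ is independent of $V_l$, so the system is in $\mathcal F(\mathcal G)$.

Let $x^0$ and $x^1$ differ only at $s$, where they equal $0$ and $1$. In (3) we would have $V_j(x^0)=V_j(x^1)$, and hence

$$V_i(x^0)\oplus V_i(x^1)=V_l(x^1)$$

almost surely. The two sides use disjoint sources and the right side is a fair bit, which is impossible.

*Condition (c) fails.* If it fails at $i\leftrightarrow j$, then (4) fails at $C=\{i,j\}$. The system (5) then lies in $\mathcal P(\mathcal G)$ but not in $\mathcal H(\mathcal D)$. $\square$
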